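\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\bE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\bJ{\mathbb{J}}
\def\bx{\mathbf{x}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cU{\mathcal{U}}
\def\dd{\,\mathrm{d}}

\title{The HJB equation for stochastic Volterra equations with completely
monotone kernels and differentiable data:\\ a short proof of existence and
uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confortola and Mastrogiacomo showed that the Hamilton--Jacobi--Bellman (HJB)
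equation of a controlled stochastic Volterra equation has a unique mild
solution, represented by a backward stochastic differential equation. In their
theorem the kernel is completely monotone and sufficiently singular, the noise
is additive and Hilbert--Schmidt, the drift and the final cost are Lipschitz,
and these two and the Hamiltonian are continuously G\^ateaux differentiable.
We give a short proof under the same assumptions, without Malliavin calculus or
joint quadratic variations. All the regularity of the gradient is read from one
exact formula for differences of the solution. The martingale integrand is
identified by comparing two first-order expansions over a single time step.
\end{abstract}

\section{Introduction}

Consider, in a Hilbert space $H$, the controlled equation with memory
\begin{equation}\label{eq:volterra}
\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^t a(t-s)u(s)\dd s
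=Au(t)+f(t,u(t))+g\,[\,r(t,u(t),\gamma_t)+\dot W_t\,],\qquad t\in[0,T],
\end{equation}
where the past of $u$ is prescribed and $a$ is completely monotone. The control
$\gamma$ is chosen so as to minimize
\[
\bJ=\bE\int_0^T l(t,u(t),\gamma_t)\dd t+\bE\,\phi(u(T)).
\]
The state space construction of Bonaccorsi and Desch \cite{BD} writes
$u(t)=J\bx_t$, where $\bx$ solves an equation without memory,
\begin{equation}\label{eq:controlled}
\mathrm d\bx_t=[B\bx_t+F(t,\bx_t)]\dd t
+G\,[\,r(t,J\bx_t,\gamma_t)\dd t+\mathrm dW_t\,],
\end{equation}
on a Hilbert space $X$. The coefficients $F$ and $G$ take values outside $X$,
and $J$ is defined only on a subspace. Let $\mathcal L_t$ be the formal
generator of the uncontrolled equation, $\psi$ the Hamiltonian and
$\Phi=\phi\circ J$. The main theorem of Confortola and Mastrogiacomo
\cite[Theorem 8.3]{CM} concerns the equation
\begin{equation}\label{eq:HJB}
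\partial_tv+\mathcal L_tv=\psi(t,x,\nabla v\,G),\qquad v(T,\cdot)=\Phi .
\end{equation}
Under the growth and differentiability conditions of Hypotheses \ref{hp:data}
and \ref{hp:psi} below, it states that \eqref{eq:HJB} has exactly one mild
solution, and that this is the initial value of the solution $(Y,Z)$ of a
backward stochastic differential equation (BSDE). We reprove it as
Theorem~\ref{thm:main}. Remark~\ref{rem:reading} records how the notation of
\cite{CM} is read.

Two things have to be shown: that $\nabla v$ exists and can be applied to the
unbounded operator $G$, and that $Z=\nabla v\,G$. The only proof of the theorem
known to us is that of \cite{CM}. It follows Fuhrman and Tessitore \cite{FT}
and Debussche, Fuhrman and Tessitore \cite{DFT}; see \cite{Mas,Mast} for
related uses of the method. For the first point it differentiates the forward
and the backward equation, and then extends each derivative by means of an
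auxiliary equation. For the second it proves that the state is Malliavin
differentiable, studies the time regularity of the Malliavin derivative, and
computes a joint quadratic variation with Skorohod integrals.

We replace these steps by two arguments.
\begin{enumerate}
\item Subtracting the systems started at $x$ and $x'$ gives an exact identity
$v(s,x')-v(s,x)=\Lambda(s,x,x')(x'-x)$. The functional $\Lambda$ is defined
from the outset on a space containing the range of $G$. Its continuity gives at
once the existence, the continuity and the extension of $\nabla v$
(Proposition~\ref{prop:slope}). No process is differentiated.
\item Up to a term known at time $t$ and an error $o(\sqrt\delta)$ in $L^2$,
the variable $v(t+\delta,\bx_{t+\delta})$ equals both $Z_t(W_{t+\delta}-W_t)$
and $\nabla v(t,\bx_t)G(W_{t+\delta}-W_t)$. By orthogonality the two
coefficients agree (Proposition~\ref{prop:ident}).
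\end{enumerate}
Besides basic semigroup theory and stochastic integration, the proof uses only
martingale representation and the existence theorem, with its a priori bound,
for Lipschitz BSDEs.

Several ideas come from earlier work. The representation of semilinear
equations by BSDEs is due to Pardoux and Peng \cite{PP92}. The deductions in
Sections \ref{sec:HJB} and \ref{sec:control} are those of \cite{FT,CM}. The
first argument above combines Hadamard's lemma, as used for ordinary
differential equations \cite[Chapter V]{Ha}, with the usual linearization of
BSDEs \cite{EPQ}. The closest relative of the second is the $C^{0,1}$ chain
rule of Gozzi and Russo \cite{GR}, which also rests on a first-order expansion.
Its version for mild solutions, due to Fabbri and Russo \cite{FR}, requires a
gradient with values in $D(B^*)$, which is more than we have. We avoid that
requirement by expanding around $e^{\delta B}\bx_t$; the state is transported
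by the semigroup in a similar way in the mild It\^o formula \cite{DJR}. For an
identification theorem in Banach spaces with a bounded noise operator, see
\cite{ABM}. Bolli and de Feo \cite{BdF} also work in a larger space where $G$
is bounded. They solve an HJB equation for linear dynamics under a smoothing
condition on the noise, whereas here the drift is nonlinear and $g$ may be
degenerate.

Sections \ref{sec:notation} and \ref{sec:setting} fix the assumptions and the
spaces. Sections \ref{sec:forward} and \ref{sec:backward} treat the forward and
the backward equation. The theorem is proved in Section~\ref{sec:HJB} and
applied to the control problem in Section~\ref{sec:control}.

\section{Notation and assumptions}\label{sec:notation}

The spaces $H,\Xi,U$ are real separable Hilbert spaces, $\cU\subset U$ is
nonempty, and $L_2$ denotes Hilbert--Schmidt operators. The process $W$ is a
cylindrical Wiener process in $\Xi$, with augmented natural filtration
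$(\cF_t)$. We write $\|\cdot\|_2$ for norms in $L^2(0,T)$ and $\|\cdot\|_{L^p}$
for norms in $L^p(\Omega)$. The space $\cH^p$ consists of the progressively
measurable $\Xi^*$-valued processes $Z$ with
$\|Z\|_{\cH^p}:=\|\,\|Z\|_2\|_{L^p}<\infty$. Constants $C$ may change from line
to line.

A map $\Psi$ between Banach spaces is of class $\cG^1$ if it is continuous and
G\^ateaux differentiable and $(e,h)\mapsto\nabla\Psi(e)h$ is continuous. Its
\emph{slope} between $e$ and $e'$ is the operator
\[
\Psi[e,e']h=\int_0^1\nabla\Psi(e+\lambda(e'-e))h\dd\lambda .
\]
This expression is jointly continuous in $(e,e',h)$, and
$\Psi(e')-\Psi(e)=\Psi[e,e'](e'-e)$.

\begin{hypothesis}\label{hp:data}\leavevmode
\begin{enumerate}
\item The operator $A$ is sectorial. The kernel $a$ is completely monotone and
locally integrable, $a(0+)=\infty$, and its Laplace transform $\hat a$
satisfies
\[
\alpha(a):=\sup\Big\{\rho:\int_1^\infty s^{\rho-2}\hat a(s)^{-1}\dd s<\infty
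\Big\}>\tfrac12 .
\]
\item The map $f:[0,T]\times H\to H$ is Borel, $f(t,\cdot)\in\cG^1$, and
$|f(t,0)|+\|\nabla_uf(t,u)\|\le C$. Moreover $g\in L_2(\Xi,H)$.
\item The maps $r$ and $l$ are Borel on $[0,T]\times H\times U$, with values in
$\Xi$ and $\R$. They satisfy $|r(t,u,\gamma)|+|l(t,0,\gamma)|\le C$ and
\[
|r(t,u,\gamma)-r(t,u',\gamma)|+|l(t,u,\gamma)-l(t,u',\gamma)|
\le C(1+|u|+|u'|)|u-u'| .
\]
\item The function $\phi:H\to\R$ is Lipschitz and of class $\cG^1$.
\end{enumerate}
\end{hypothesis}

The conditions of \cite{CM} on the past of $u$ serve only to place the initial
state in the space $E$ below. We allow every initial state in $E$.

\section{The analytical setting}\label{sec:setting}

The objects in the theorem are supplied by \cite{BD}, as recalled in
\cite[Section 3]{CM}. They are a separable Hilbert space $X$, the generator $B$
of a strongly continuous analytic semigroup on $X$, the interpolation spaces
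$X_\rho=(X,D(B))_{\rho,2}$, and operators $P,J$ such that, for
$\eta,\theta\in(0,1)$,
\[
P\in L(H,X_\theta)\quad\text{if }\theta<\tfrac{1+\alpha(a)}2,\qquad
J\in L(X_\eta,H)\quad\text{if }\eta>\tfrac{1-\alpha(a)}2 .
\]
Fix such $\eta,\theta$ with $\theta-\eta>1/2$. As in \cite{CM}, the notation
presumes that the growth bound of the semigroup is less than $1$; otherwise
$I-B$ stands for $\lambda I-B$ with $\lambda$ large. Recall that
$X_{\rho'}\subset D((I-B)^\rho)\subset X_{\rho''}$ for $\rho''<\rho<\rho'$
\cite[Chapter 2]{Lu}. Since $\theta$ can be slightly increased,
$(I-B)^\theta P\in L(H,X)$.

Put $E=X_\eta$, with norm $|\cdot|$, and let $V$ be the completion of $X$ for
the norm $|h|_V=|(I-B)^{\theta-1}h|_X$. Then $E\subset X\subset V$ are
separable Hilbert spaces with dense continuous embeddings, and
$(I-B)^{1-\theta}$ extends to an isometry $R$ of $X$ onto $V$. The semigroup
$S(t)=Re^{tB}R^{-1}$ extends $e^{tB}$ and is strongly continuous on $V$ and on
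$E$. The standard bounds $\|e^{tB}\|_{L(X,E)}\le Ct^{-\eta}$ and
$\|(I-B)^{1-\theta}e^{tB}\|_{L(X)}\le Ct^{\theta-1}$ give
\begin{equation}\label{eq:smooth}
|S(t)h|\le Ct^{-\beta}|h|_V\quad(0<t\le T),\qquad
\beta:=1+\eta-\theta<\tfrac12 .
\end{equation}
The coefficients in \eqref{eq:controlled}, formally $(I-B)Pf(t,Jx)$ and
$(I-B)Pg$, are
\[
F(t,x)=R(I-B)^\theta Pf(t,Jx),\qquad G=R(I-B)^\theta Pg\in L_2(\Xi,V).
\]
The maps $F(t,\cdot):E\to V$ and $\Phi=\phi\circ J:E\to\R$ are of class $\cG^1$
and uniformly Lipschitz, and $F(\cdot,0)$ is bounded. The Hamiltonian is
\begin{equation}\label{eq:ham}
\psi(t,x,z)=\inf_{\gamma\in\cU}\{l(t,Jx,\gamma)+z\,r(t,Jx,\gamma)\},
\qquad x\in E,\ z\in\Xi^* .
\end{equation}

\begin{hypothesis}\label{hp:psi}
The function $\psi$ is measurable in $t$, and $\psi(t,\cdot,\cdot)$ is of class
$\cG^1$ on $E\times\Xi^*$ for almost every $t$.
\end{hypothesis}

Measurability is tacit in \cite{CM}, and differentiability is contained in the
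standing Hypothesis~7.2 there. Setting $\psi=0$ on a null set of times, we may
suppose that $\psi$ is Borel and of class $\cG^1$ for every $t$. Lipschitz
bounds that are uniform in $\gamma$ pass to the infimum, so
\begin{equation}\label{eq:psi}
|\psi|\le C(1+|x|^2+|z|),\qquad \|\nabla_z\psi\|\le C,\qquad
\|\nabla_x\psi\|_{E^*}\le C(1+|x|)(1+|z|).
\end{equation}
The factor $1+|z|$ appears in the proof of \cite[Proposition 7.1]{CM} but not
in its statement. We keep it throughout.

\begin{defn}\label{def:C}
The class $\cC$ consists of the continuous functions $v:[0,T]\times E\to\R$
with the following properties. For $t<T$ the G\^ateaux derivative
$\nabla v(t,x)$ exists and extends to an element of $V^*$. The map
$(t,x,h)\mapsto\nabla v(t,x)h$ is continuous on $[0,T)\times E\times V$. For
some $C,m\ge0$ and $\kappa\in[0,1)$,
\[
|v(t,x)|\le C(1+|x|)^m,\qquad
\|\nabla v(t,x)\|_{V^*}\le C(T-t)^{-\kappa}(1+|x|)^m .
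\]
\end{defn}

These are conditions 1--3 of \cite[Definition 8.1]{CM}. Indeed, the functional
$\nabla v\,(I-B)^{1-\theta}$ considered there is $\nabla v\,R$ on the domain
$R^{-1}E$. It extends boundedly to $X$ exactly when $\nabla v$ extends
boundedly to $V$, and then
$[\nabla v(I-B)^{1-\theta}](I-B)^\theta Pg=\nabla v\,G$. Continuity in
directions $h\in X$ follows from $X\subset V$.

\section{The forward equation}\label{sec:forward}

Since the noise is additive, the state equation can be solved path by path.

\begin{lem}\label{lem:volterra}
Let $\zeta:[0,T]\to E$ be square integrable. Let $K:[0,T]\times E\to V$ be
Borel and $L$-Lipschitz in its second variable, with $|K(t,0)|_V\le L$. Then
\[
w_t=\zeta_t+\int_0^tS(t-\tau)K(\tau,w_\tau)\dd\tau,\qquad t\in[0,T],
\]
has a unique square integrable solution. The function $w-\zeta$ is continuous,
and
\[
\sup_t|w_t-\zeta_t|\le C(\|\zeta\|_2+\|K(\cdot,0)\|_2).
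\]
Let $(\zeta^n,K^n)$ be data with the same $L$, such that $\zeta^n\to\zeta$ in
$L^2$ and $K^n(t,\cdot)\to K(t,\cdot)$ pointwise for a.e.\ $t$. Then
$w^n-\zeta^n\to w-\zeta$ uniformly.
\end{lem}

\begin{proof}
For $k\in L^2(0,T;V)$, \eqref{eq:smooth} and the Cauchy--Schwarz inequality
give
\[
\Big|\int_0^tS(t-\tau)k_\tau\dd\tau\Big|^2\le C\int_0^t|k_\tau|_V^2\dd\tau .
\]
The convolution is continuous in $t$ for step functions $k$, hence for all $k$.
So the Picard iteration for $w-\zeta$ converges in $C([0,T];E)$. For two sets
of data, the same inequality and Gronwall's lemma yield
\[
\sup_t|(w'_t-\zeta'_t)-(w_t-\zeta_t)|
\le C\big(\|\zeta'-\zeta\|_2+\|K'(\cdot,w)-K(\cdot,w)\|_2\big).
\]
This gives uniqueness. Comparison with zero data gives the bound, and dominated
convergence gives the last assertion.
\end{proof}

The stochastic convolution $\Gamma_t=\int_0^tS(t-\tau)G\dd W_\tau$ has a
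version with continuous paths in $E$, and $\Gamma^*=\sup_t|\Gamma_t|$ has
moments of all orders. This follows from the factorization method
\cite[Section 5.3]{DZ}. Indeed, for $0<\varepsilon<1/2-\beta$ the Gaussian
process
$\tilde\Gamma_t=\int_0^t(t-\tau)^{-\varepsilon}S(t-\tau)G\dd W_\tau$ has
bounded moments in $E$ by \eqref{eq:smooth}. Moreover
\[
\Gamma_t=\frac{\sin\pi\varepsilon}{\pi}
\int_0^t(t-\tau)^{\varepsilon-1}S(t-\tau)\tilde\Gamma_\tau\dd\tau,
\]
and this integral operator is bounded from $L^p(0,T;E)$ to $C([0,T];E)$ for
$p>1/\varepsilon$.

For $(s,x)\in[0,T]\times E$, let $\bx^{s,x}$ be the solution given by
Lemma~\ref{lem:volterra} with
\[
\zeta_t=\mathbf 1_{t\ge s}\big(S(t-s)(x-\Gamma_s)+\Gamma_t\big),\qquad
K(t,\cdot)=\mathbf 1_{t\ge s}F(t,\cdot).
\]
It vanishes before $s$. On $[s,T]$ it is the unique continuous $E$-valued
solution of the forward equation
\begin{equation}\label{eq:forward}
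\bx_t=S(t-s)x+\int_s^tS(t-\tau)F(\tau,\bx_\tau)\dd\tau
+\int_s^tS(t-\tau)G\dd W_\tau .
\end{equation}
The lemma shows that, on every path,
\begin{gather}
\sup_t|\bx^{s,x}_t|\le C(1+|x|+\Gamma^*),\label{eq:xbound}\\
(s_n,x_n)\to(s,x)\quad\Longrightarrow\quad
\bx^{s_n,x_n}_t\to\bx^{s,x}_t\ \text{ for $t\ne s$ and for $t=T$}.
\label{eq:xcont}
\end{gather}
By the Picard construction, $\bx^{s,x}$ is adapted to the increments of $W$
after time $s$. By uniqueness, $\bx^{s,x}_\tau=\bx_\tau^{t,\bx^{s,x}_t}$ for
$s\le t\le\tau$. Hence, for Borel functions $\chi$ of polynomial growth,
\begin{equation}\label{eq:markov}
\bE[\chi(\bx^{s,x}_\tau)\mid\cF_t]=P_{t,\tau}[\chi](\bx^{s,x}_t),
\qquad\text{where }P_{t,\tau}[\chi](x):=\bE\,\chi(\bx^{t,x}_\tau).
\end{equation}

\subsection{Identification of the martingale integrand}

The next result will serve for both existence and uniqueness.

\begin{prop}\label{prop:ident}
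Let $v\in\cC$, $\bx=\bx^{s,x}$ and $Z\in\cH^2$. Let $k$ be a progressively
measurable real process with $\int_s^T\|k_t\|_{L^2}\dd t<\infty$. Suppose that
for each $t\in[s,T)$, almost surely,
\[
v(t,\bx_t)=v(s,x)+\int_s^tk_\tau\dd\tau+\int_s^tZ_\tau\dd W_\tau .
\]
Then $Z_t=\nabla v(t,\bx_t)G$ almost surely, for a.e.\ $t\in(s,T)$.
\end{prop}

\begin{proof}
By Lebesgue's differentiation theorem for vector-valued functions, almost every
$t\in(s,T)$ satisfies
\[
\int_t^{t+\delta}\bE|Z_\tau-Z_t|^2\dd\tau=o(\delta),\qquad
\int_t^{t+\delta}\|k_\tau\|_{L^2}\dd\tau=O(\delta).
\]
Fix such a $t$, and let $\delta\to0$ along a sequence in $(0,(T-t)/2)$. For an
$\cF_t$-measurable Hilbert--Schmidt operator $N$, write
$N\Delta W=\int_t^{t+\delta}N\dd W$. By the It\^o isometry,
\begin{equation}\label{eq:exp1}
v(t+\delta,\bx_{t+\delta})=v(t,\bx_t)+Z_t\Delta W+o(\sqrt\delta)
\quad\text{in }L^2(\Omega).
\end{equation}

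For a second expansion, put
$\xi_\delta=\delta^{-1/2}(\bx_{t+\delta}-S(\delta)\bx_t)$. By
\eqref{eq:forward},
\[
\sqrt\delta\,\xi_\delta-G\Delta W
=\int_t^{t+\delta}S(t+\delta-\tau)F(\tau,\bx_\tau)\dd\tau
+\int_t^{t+\delta}(S(t+\delta-\tau)-I)G\dd W_\tau .
\]
The right-hand side is $o(\sqrt\delta)$ in every $L^p(\Omega;V)$, $p<\infty$,
by \eqref{eq:xbound} and because $\|(S(\sigma)-I)G\|_{L_2(\Xi,V)}\to0$ as
$\sigma\to0$. The Gaussian law of $\delta^{-1/2}G\Delta W$ on $V$ does not
depend on $\delta$. So the sequence $\xi_\delta$ is tight in $V$ and bounded in
every $L^p(\Omega;V)$.

Let $\ell=\nabla v(t,\bx_t)$ and
$\ell_\delta=v(t+\delta,\cdot)[S(\delta)\bx_t,\bx_{t+\delta}]$. These are
elements of $V^*$, with norms at most $C_{t,x}(1+\Gamma^*)^m$. Both endpoints
of the slope tend to $\bx_t$ in $E$. Hence, on every path,
$\ell_\delta\to\ell$ pointwise on $V$, and therefore uniformly on compact sets.
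For compact $\mathcal K\subset V$,
\[
\PP\big(|(\ell_\delta-\ell)\xi_\delta|>\varepsilon\big)
\le\PP(\xi_\delta\notin\mathcal K)
+\PP\Big(\sup_{h\in\mathcal K}|(\ell_\delta-\ell)h|>\varepsilon\Big).
\]
Thus $(\ell_\delta-\ell)\xi_\delta\to0$ in probability, and in $L^2$ by the
moment bounds. Since
$v(t+\delta,\bx_{t+\delta})-v(t+\delta,S(\delta)\bx_t)
=\sqrt\delta\,\ell_\delta\xi_\delta$, we obtain
\begin{equation}\label{eq:exp2}
v(t+\delta,\bx_{t+\delta})=v(t+\delta,S(\delta)\bx_t)+\ell G\Delta W
+o(\sqrt\delta)\quad\text{in }L^2(\Omega).
\end{equation}

By \eqref{eq:exp1} and \eqref{eq:exp2}, the variable $(Z_t-\ell G)\Delta W$
lies within $o(\sqrt\delta)$ of the subspace $L^2(\cF_t)$. It is also
orthogonal to that subspace. So its norm, which equals
$\sqrt\delta\,\|Z_t-\ell G\|_{L^2}$, is $o(\sqrt\delta)$. Hence $Z_t=\ell G$.
\end{proof}

\section{The backward equation}\label{sec:backward}

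We use the basic theorem on BSDEs (\cite{PP90}; see \cite[Proposition 4.3]{FT}
for cylindrical noise and general $p$). Let $p\ge2$ and $\xi\in L^p(\cF_T)$.
Let $q(t,z)$ be real, progressively measurable and $L$-Lipschitz in
$z\in\Xi^*$, with $q(t,0)=0$. Then the equation
$\mathrm dY_t=q(t,Z_t)\dd t+Z_t\dd W_t$, $Y_T=\xi$, has a unique adapted square
integrable solution on any interval $[t_0,T]$, and
\[
\|\sup\nolimits_t|Y_t|\,\|_{L^p}+\|Z\|_{\cH^p}\le C(p,L,T)\,\|\xi\|_{L^p}.
\]
The following form is convenient.

\begin{lem}\label{lem:bsde}
Let $\xi,q$ be as above, with the condition $q(t,0)=0$ replaced by
$\int_{t_0}^T|q(t,0)|\dd t\in L^p$. There is exactly one pair, consisting of
$y\in L^2(\cF_{t_0})$ and $Z\in\cH^2$ on $[t_0,T]$, such that
\[
\xi=y+\int_{t_0}^Tq(t,Z_t)\dd t+\int_{t_0}^TZ_t\dd W_t .
\]
For two sets of data,
\begin{equation}\label{eq:stab}
\|y'-y\|_{L^p}+\|Z'-Z\|_{\cH^p}
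\le C\,\Big\|\xi'-\xi-\int_{t_0}^T(q'-q)(t,Z_t)\dd t\Big\|_{L^p}.
\end{equation}
\end{lem}

\begin{proof}
Subtracting $\int_{t_0}^Tq(t,0)\dd t$ from both sides reduces the first claim
to the quoted theorem, with $y=Y_{t_0}$. The pair $(y'-y,Z'-Z)$ solves the
equation whose generator is $q'(t,Z_t+z)-q'(t,Z_t)$ and whose final value is
the variable on the right of \eqref{eq:stab}. This generator vanishes at $z=0$,
so the quoted bound applies.
\end{proof}

When $t_0=0$, $y$ is a number. Denote by $(\bar v(s,x),Z^{s,x})$ the solution
for
\[
t_0=0,\qquad\xi=\Phi(\bx^{s,x}_T),\qquad
q(t,z)=\mathbf 1_{t\ge s}\,\psi(t,\bx^{s,x}_t,z).
\]
One solution is obtained by solving on $[s,T]$ in the filtration of the
increments of $W$ after $s$, and extending $Z$ by zero. By uniqueness,
$Z^{s,x}=0$ before $s$. Therefore $Z^{s,x}$ and
\begin{equation}\label{eq:Y}
Y^{s,x}_t:=\bar v(s,x)+\int_s^t\psi(\tau,\bx^{s,x}_\tau,Z^{s,x}_\tau)\dd\tau
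+\int_s^tZ^{s,x}_\tau\dd W_\tau
\end{equation}
form the unique solution on $[s,T]$ of
\begin{equation}\label{eq:bsde}
\mathrm dY_t=\psi(t,\bx^{s,x}_t,Z_t)\dd t+Z_t\dd W_t,\qquad
Y_T=\Phi(\bx^{s,x}_T),
\end{equation}
and $\bar v(s,x)=Y^{s,x}_s$.

\begin{prop}\label{prop:cont}
For every $p\ge2$, the map $(s,x)\mapsto(\bar v(s,x),Z^{s,x})$ is continuous
from $[0,T]\times E$ to $\R\times\cH^p$, and
\begin{equation}\label{eq:vbound}
|\bar v(s,x)|+\|Z^{s,x}\|_{\cH^p}\le C_p(1+|x|^2).
\end{equation}
For every $t\in[s,T]$, $Y^{s,x}_t=\bar v(t,\bx^{s,x}_t)$ almost surely.
\end{prop}

\begin{proof}
Comparison with zero data in \eqref{eq:stab}, together with \eqref{eq:psi} and
\eqref{eq:xbound}, gives \eqref{eq:vbound}. Let $(s_n,x_n)\to(s,x)$. By
\eqref{eq:xcont}, the differences $\xi^n-\xi$ and $(q^n-q)(t,Z^{s,x}_t)$,
$t\ne s$, tend to zero. They are bounded by constant multiples of $1+\Gamma^*$
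and $(1+\Gamma^*)^2+|Z_t^{s,x}|$, respectively. Dominated convergence in
\eqref{eq:stab} proves continuity.

For the last claim, choose $\cF_t$-measurable variables
$\chi_n\to\bx^{s,x}_t$, each with finitely many values and with
$|\chi_n|\le2|\bx^{s,x}_t|$. The pair
$\big(\bar v(t,\chi_n),\sum_e\mathbf 1_{\chi_n=e}Z^{t,e}\big)$ solves the
equation of Lemma~\ref{lem:bsde} with $t_0=t$ and with the data evaluated along
$\bx^{t,\chi_n}$. These paths converge to $\bx^{s,x}$ after time $t$, by
\eqref{eq:xcont} and the flow property. The same dominated convergence gives
$\bar v(t,\chi_n)\to Y^{s,x}_t$ in $L^2$. Since $\bar v$ is continuous, the
claim follows.
\end{proof}

\begin{prop}\label{prop:slope}
The function $\bar v$ belongs to $\cC$, with $\kappa=\beta$ and $m=3$.
\end{prop}

\begin{proof}
\emph{First step: a formula for differences.} Fix $s<T$, $x,x'\in E$ and
$h\in V$. Let $(\bx,Z)$ and $(\bx',Z')$ be the solutions started at $(s,x)$ and
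$(s,x')$. Define the slopes
\[
M_t=F(t,\cdot)[\bx_t,\bx'_t],\qquad
c_t=\psi(t,\cdot,Z_t)[\bx_t,\bx'_t],\qquad
b_t=\psi(t,\bx'_t,\cdot)[Z_t,Z'_t]
\]
for $t\ge s$, and let them be zero for $t<s$. The norms of $M_t$, $b_t$ and
$\Phi[\bx_T,\bx_T']$ are bounded by a constant, and
\begin{equation}\label{eq:c}
\|c_t\|_{E^*}\le C(1+|x|+|x'|+\Gamma^*)(1+|Z_t|).
\end{equation}
Define $D$, $\xi$ and $(\Lambda,Q)\in\R\times\cH^2$ by the linear equations
\begin{gather}
D_t=\mathbf 1_{t>s}S(t-s)h+\int_0^tS(t-\tau)M_\tau D_\tau\dd\tau,
\label{eq:D}\\
\xi:=\Phi[\bx_T,\bx'_T]D_T-\int_0^Tc_tD_t\dd t
=\Lambda+\int_0^Tb_tQ_t\dd t+\int_0^TQ_t\dd W_t.\label{eq:Lambda}
\end{gather}
By \eqref{eq:smooth}, Lemma~\ref{lem:volterra} solves \eqref{eq:D} on every
path, with $\|D\|_2\le C|h|_V$ and $|D_T|\le C(T-s)^{-\beta}|h|_V$. The
Cauchy--Schwarz inequality, \eqref{eq:c} and \eqref{eq:vbound} then bound
$\xi$ in $L^4$. So Lemma~\ref{lem:bsde} solves \eqref{eq:Lambda}, and
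\begin{equation}\label{eq:Lbound}
|\Lambda|\le C\|\xi\|_{L^4}\le C(T-s)^{-\beta}(1+|x|+|x'|)^3|h|_V .
\end{equation}
The number $\Lambda$ is linear in $h$. We write it as $\Lambda(s,x,x')h$, with
$\Lambda(s,x,x')\in V^*$.

Take $h=x'-x$. Subtracting the forward equations shows that
$D_t=\bx'_t-\bx_t$ for $t\ne s$. Subtracting the backward equations then shows
that $(\bar v(s,x')-\bar v(s,x),Z'-Z)$ solves \eqref{eq:Lambda}. Hence
\begin{equation}\label{eq:secant}
\bar v(s,x')-\bar v(s,x)=\Lambda(s,x,x')(x'-x).
\end{equation}

\emph{Second step: $\Lambda(s,x,x')h$ is continuous on
$[0,T)\times E^2\times V$.} Let $(s_n,x_n,x'_n,h_n)\to(s,x,x',h)$, and mark the
corresponding objects with $n$. It suffices to prove convergence along a
subsequence. By Proposition~\ref{prop:cont}, we may thus assume that
\[
\sum_n\big(\|Z^n-Z\|_{\cH^2}+\|{Z'}^n-Z'\|_{\cH^2}\big)<\infty .
\]
Then $(Z^n,{Z'}^n)\to(Z,Z')$ almost everywhere, and $\sup_n|Z^n|\in L^2(0,T)$
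almost surely. By \eqref{eq:xcont} and the continuity of slopes, the operators
$M^n_t,c^n_t,b^n_t$ converge pointwise to $M_t,c_t,b_t$ for a.e.\ $(\omega,t)$.

The first term on the right of \eqref{eq:D} converges at $t=T$, because $s<T$.
It also converges in $L^2(0,T;E)$, by \eqref{eq:smooth} and the continuity of
translations. By Lemma~\ref{lem:volterra}, $D^n\to D$ at $T$ and in
$L^2(0,T;E)$, almost surely. Now write
\[
c^nD^n-cD=c^n(D^n-D)+(c^n-c)D .
\]
In view of \eqref{eq:c}, both terms tend to zero in $L^1(0,T)$ almost surely,
the first by Cauchy--Schwarz and the second by dominated convergence. So
$\xi^n\to\xi$ almost surely, and in $L^2$ by the $L^4$ bound
\eqref{eq:Lbound}. By \eqref{eq:stab} and dominated convergence,
\[
|\Lambda^n-\Lambda|\le C\|\xi^n-\xi\|_{L^2}
+C\,\Big\|\int_0^T(b^n_t-b_t)Q_t\dd t\Big\|_{L^2}\longrightarrow0 .
\]

\emph{Conclusion.} For $h\in E$, \eqref{eq:secant} and the second step give
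\[
\frac{\bar v(s,x+\varepsilon h)-\bar v(s,x)}{\varepsilon}
=\Lambda(s,x,x+\varepsilon h)h\longrightarrow\Lambda(s,x,x)h
\qquad(\varepsilon\to0).
\]
Thus $\nabla\bar v(s,x)$ exists and is the restriction of
$\Lambda(s,x,x)\in V^*$. The remaining conditions of Definition~\ref{def:C}
follow from the second step, \eqref{eq:Lbound} and
Proposition~\ref{prop:cont}.
\end{proof}

\section{The Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

\begin{defn}
A \emph{mild solution} of \eqref{eq:HJB} is a function $v\in\cC$ such that, for
all $(t,x)\in[0,T]\times E$,
\begin{equation}\label{eq:mild}
v(t,x)=P_{t,T}[\Phi](x)
-\int_t^TP_{t,\tau}\big[\psi(\tau,\cdot,\nabla v(\tau,\cdot)G)\big](x)\dd\tau .
\end{equation}
\end{defn}

The integral converges by \eqref{eq:psi} and \eqref{eq:xbound}, since
$\kappa<1$.

\begin{thm}\label{thm:main}
Under Hypotheses \ref{hp:data} and \ref{hp:psi}, equation \eqref{eq:HJB} has
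exactly one mild solution. It is $v(t,x)=Y^{t,x}_t$, where
$(\bx^{t,x},Y^{t,x},Z^{t,x})$ solves \eqref{eq:forward} and \eqref{eq:bsde}.
Moreover $Z^{s,x}_t=\nabla v(t,\bx^{s,x}_t)G$ almost surely, for a.e.\
$t\in(s,T)$.
\end{thm}

\begin{proof}
\emph{Existence.} By Proposition~\ref{prop:slope}, $\bar v\in\cC$. By
Proposition~\ref{prop:cont}, the left-hand side of \eqref{eq:Y} is
$\bar v(t,\bx^{s,x}_t)$. The drift in \eqref{eq:Y} belongs to
$L^2(\Omega\times(s,T))$ by \eqref{eq:psi}. So Proposition~\ref{prop:ident}
gives $Z^{s,x}_t=\nabla\bar v(t,\bx^{s,x}_t)G$. Insert this in \eqref{eq:Y}
with $t=T$ and take expectations. The result is \eqref{eq:mild} at $(s,x)$.

\emph{Uniqueness.} Let $v$ be a mild solution. Put $\bx=\bx^{s,x}$ and
$k_t=\psi(t,\bx_t,\nabla v(t,\bx_t)G)$, so that
$\|k_t\|_{L^2}\le C_x(T-t)^{-\kappa}$. By \eqref{eq:mild} and
\eqref{eq:markov},
\[
v(t,\bx_t)-\int_s^tk_\tau\dd\tau
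=\bE\Big[\Phi(\bx_T)-\int_s^Tk_\tau\dd\tau\,\Big|\,\cF_t\Big],
\qquad t\in[s,T].
\]
This is a square integrable martingale, so it equals $v(s,x)+\int_s^tZ\dd W$
for some $Z\in\cH^2$. Proposition~\ref{prop:ident} gives
$Z_t=\nabla v(t,\bx_t)G$. At $t=T$ we therefore have
\[
\Phi(\bx_T)=v(s,x)+\int_s^T\psi(t,\bx_t,Z_t)\dd t+\int_s^TZ_t\dd W_t .
\]
Uniqueness in Lemma~\ref{lem:bsde} yields $v(s,x)=\bar v(s,x)$.
\end{proof}

\begin{rem}\label{rem:reading}
Theorem~\ref{thm:main} is \cite[Theorem 8.3]{CM}, with the following readings.
\begin{enumerate}
\item The final datum written $\phi(x)$ there is $\phi(Jx)$, since $\phi$ is
defined on $H$. The forward equation is the uncontrolled one, as specified in
\cite[Section 7]{CM}.
\item Definition 8.1 there concerns functions on $[0,T]\times X_\eta$, but its
first condition is printed with $X$. We read $X_\eta$, because $J$ is unbounded
on $X$ and so $v(T,\cdot)=\phi\circ J$ need not be continuous on $X$. This
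enlarges the class in which uniqueness holds.
\item The standing differentiability assumption on $\psi$ is used there,
although the theorem does not list it again. It cannot be omitted. If
$f,g,r,\phi$ vanish and $l=|u|_H$, then \eqref{eq:mild} forces
$v(t,x)=-\int_t^T|JS(\tau-t)x|_H\dd\tau$, which is not differentiable at $x=0$.
\end{enumerate}
\end{rem}

\section{Synthesis of the optimal control}\label{sec:control}

So far we have kept the sign of $\psi$ used in \cite{CM}. The minimization
problem requires the opposite sign: if $l=1$ and $r=\phi=0$, the cost is $T$,
while \eqref{eq:mild} gives $v(0,x)=-T$. Our proofs use only
Hypothesis~\ref{hp:psi} and \eqref{eq:psi} as information on the Hamiltonian,
so Theorem~\ref{thm:main} also holds with $-\psi$ in place of $\psi$. In this
section $v$ denotes that solution.

Fix $x\in E$. An \emph{admissible control system} consists of a filtered
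probability space satisfying the usual conditions, a cylindrical Wiener process
$\hat W$ on it, a progressively measurable $\cU$-valued process $\gamma$, and a
continuous adapted $E$-valued mild solution $\bx$ of \eqref{eq:controlled},
driven by $\hat W$, with $\bx_0=x$. Its cost $\bJ$ is computed with $u=J\bx$.

\begin{cor}
Assume Hypotheses \ref{hp:data} and \ref{hp:psi}. For every admissible control
system, with $Z_t=\nabla v(t,\bx_t)G$,
\begin{equation}\label{eq:fund}
\bJ=v(0,x)+\hat\bE\int_0^T
\big[l(t,J\bx_t,\gamma_t)+Z_t\,r(t,J\bx_t,\gamma_t)-\psi(t,\bx_t,Z_t)\big]\dd t
\ \ge\ v(0,x).
\end{equation}
Suppose also that a Borel map $\mu(t,x,z)\in\cU$ attains the infimum in
\eqref{eq:ham}. Then some admissible system satisfies the feedback law
$\gamma_t=\mu(t,\bx_t,\nabla v(t,\bx_t)G)$ for $t<T$, and every such system is
optimal.
\end{cor}

\begin{proof}
Since $r$ is bounded, Girsanov's theorem makes
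$W=\hat W+\int_0^\cdot r(t,J\bx_t,\gamma_t)\dd t$ a Wiener process under an
equivalent probability. The density and its inverse have moments of all orders.
The process $\bx$ solves \eqref{eq:forward} driven by $W$. The operators
$P_{t,\tau}$, and hence $v$, do not depend on the probability space. So
Theorem~\ref{thm:main} gives
\[
\Phi(\bx_T)=v(0,x)-\int_0^T\psi(t,\bx_t,Z_t)\dd t+\int_0^TZ_t\dd W_t .
\]
By \eqref{eq:vbound} and H\"older's inequality, $\hat\bE\|Z\|_2^2<\infty$.
Substitute $\mathrm dW=\mathrm d\hat W+r\dd t$, add the running cost and take
expectations to get \eqref{eq:fund}.

For the second claim, start from the uncontrolled process $\bx^{0,x}$ and
define $\gamma$ by the feedback law. Change the probability so that
$\hat W=W-\int_0^\cdot r(t,J\bx_t,\gamma_t)\dd t$ is a Wiener process. The
resulting system is admissible. For any system obeying the feedback law, the
integrand in \eqref{eq:fund} vanishes almost everywhere.
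\end{proof}

\end{document}
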